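\documentclass[10pt]{article}
\usepackage[a4paper, margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, mathtools, bm, amsthm}

\theoremstyle{definition}
\newtheorem{con}{Condition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\E}{\mathrm{E}}

\title{Sharp Limits of Shrinkage through Weights\\ in High Dimensional Estimation of Scatter Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many robust estimators of a scatter matrix are weighted covariance matrices, and a recent proposal of Nikai, Goto and Tsukuda places a shrinkage step inside the weights.
We determine how much any choice of weights can reduce the log condition number of the estimate relative to the true matrix.
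For an elliptical sample with known center, as $p\to\infty$ with $(1+\epsilon_0)p\le n\le p^{2-\epsilon_0}$, the optimum is the Marchenko--Pastur value minus an explicit multiple of $n^{-1/10}p^{-3/10}$, up to an error of smaller order in probability.
The lower bound allows the weights to be negative and to depend on both the data and the true matrix.
When the true matrix is the shrinkage target $I_p$, the bound is attained by a randomized one-step estimator with additive breakdown point one.
In the same situation, precision structure shrinkage with Tyler's weight function achieves a vanishing fraction of this gain for every shrinkage coefficient in $[0,1]$.
\end{abstract}

\section{Introduction}
Principal component analysis, discriminant analysis and whitening need a scatter matrix $V$, or its inverse, only up to a scalar factor.
For observations $\bm x_1,\ldots,\bm x_n\in\mathbb R^p$ with known center $\bm 0$, most robust estimators of $V$ have the form
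\begin{equation}\label{eq:weighted}
\hat V=\frac1n\sum_{i=1}^n w_i\,\bm x_i\bm x_i^\top ,
\end{equation}
where the weights depend on the whole sample.
Constant weights give the Sample Covariance Matrix (SCM for short).
Other choices give Maronna's $M$-estimators \cite{M76}, Tyler's $M$-Estimator (TME for short) \cite{T87}, the Spatial Sign Covariance Matrix (SSCM for short) \cite{VKO00}, and the hybrid $M$-estimators \cite{TYN23}.
The S-, Stahel--Donoho and minimum covariance determinant estimators also have this form.

When $p$ is large, accuracy is commonly improved by adding a multiple of $I_p$ to the estimate \cite{CWH11, LW04}.
Nikai, Goto and Tsukuda \cite{NGT26} shrink in a different place.
They apply a step of Efron--Morris type \cite{EM76} to the precision structure from which the weights are computed, so that their estimate keeps the form \eqref{eq:weighted}.
They prove its existence and bound its Additive finite sample Breakdown Point (AdBP for short).
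In their experiments it resists clustered outliers far better than the TME, but with unclustered outliers or none, the two have almost the same error.
One may ask whether a different weight function, a better precision estimator or a better tuning rule would also deliver the gain in accuracy expected of shrinkage.

We answer this question for all such modifications at once, with error measured by the relative condition number.
Let $y=p/n$.
For an elliptical sample, as $p\to\infty$ with $(1+\epsilon_0)p\le n\le p^{2-\epsilon_0}$ for a fixed $\epsilon_0>0$, we prove that
\begin{equation}\label{eq:main}
\inf_{w_1,\ldots,w_n}\log\cond\bigl(V^{-1/2}\hat VV^{-1/2}\bigr)
=2\log\frac{1+\sqrt y}{1-\sqrt y}-\frac{c_*(y)+o_P(1)}{n^{1/10}p^{3/10}},
\end{equation}
where the infimum is over all real weights that make $\hat V$ positive definite, and
\[
c_*(y)=\frac57\Bigl(\frac{15\pi}{8}\Bigr)^{2/5}\Bigl\{(1+\sqrt y)^{-2/5}+(1-\sqrt y)^{-2/5}\Bigr\}.
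\]
The first term in \eqref{eq:main} is the asymptotic error of the SCM at the normal distribution.
Thus even an oracle who knows $V$ can remove only a fraction of order $(n/p^2)^{2/5}$ of that error.
At the shrinkage target $V=I_p$, we construct an explicit randomized estimator that attains \eqref{eq:main} and has AdBP one.
At the same target, the Tyler type estimator of \cite{NGT26} achieves a vanishing fraction of the second term, however its coefficient in $[0,1]$ is selected.
That term is therefore the exact asymptotic amount by which reweighting can improve this estimator at its target.
For nonnegative weights, we also rule out a first order gain in the Riemannian discrepancy considered in \cite{NGT26}.

Earlier high dimensional results treat particular weights.
Maronna's and Tyler's estimators are close to matrices of sample covariance type \cite{CPS15, RKN23, ZCS16}, and the proofs rely on their estimating equations.
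The optimization over all nonnegative weights is known as optimal diagonal preconditioning, for which algorithms and experiments are given in \cite{QGHYZ22}.
For sums of $n$ independent Gaussian symmetric matrices with coefficients $\pm1$, the spectrum can be shrunk macroscopically only when $n$ is at least of order $p^2$ \cite{KZ23, Ma24}.
That lower bound is a first moment computation over $2^n$ sign patterns.
We know of no earlier determination of either term of \eqref{eq:main}.

The mechanism closest to ours appears in the semidefinite relaxation of spin glasses.
There, the exponent $2/5$ was predicted in \cite{AM04, H00}, and Montanari and Sen \cite{MS16} built nearly optimal solutions from the leading eigenvectors, an idea that we also use.
Recently, Esfandiari and Hajiaghayi \cite{EH26} determined the optimal rank and the first correction to the optimal value for orthogonally invariant objectives with a regular edge.
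Minimizing the largest eigenvalue in \eqref{eq:main} alone, for a fixed harmonic mean of the weights, is dual to a program of that kind.
The condition number is a different problem, because one vector of weights must serve both ends of the spectrum.
Our argument also lets $n/p$ grow polynomially.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:upper} presents the estimator and compares it with precision structure shrinkage.
All proofs are collected in Section~\ref{sec:proof}, and Section~\ref{sec:end} concludes.

\textit{Notations:}
Let $[n]=\{1,\ldots,n\}$ and $t_+=\max\{t,0\}$, and let $\mathcal S_{++}^p$ be the cone of positive definite matrices.
Eigenvalues are ordered as $\lambda_1(A)\ge\cdots\ge\lambda_p(A)$, and $\cond(A)=\lambda_1(A)/\lambda_p(A)$.
We write $\|A\|$ and $\|A\|_\Fr$ for the operator and Frobenius norms, $\langle A,A'\rangle=\Tr[A^\top A']$, $\col(A)$ for the column space, and $\preceq$ for the L\"owner order.
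For $\bm e,\bm v\in\mathbb R^n$, let $D_{\bm e}=\mathrm{diag}(e_1,\ldots,e_n)$, $\langle\bm e,\bm v\rangle_n=n^{-1}\sum_ie_iv_i$ and $|\bm e|_n^2=\langle\bm e,\bm e\rangle_n$.
We call $\bm e$ centered if $\sum_ie_i=0$.
A uniform frame is a Haar distributed matrix with orthonormal columns.
The abbreviation w.h.p.\ means with probability tending to one.

\section{Preliminaries}\label{sec:prelim}
\subsection{Formulation of the problem}
Let $\mathrm X=\{\bm x_1,\ldots,\bm x_n\}$ be an i.i.d.\ sample from a centered elliptical distribution with scatter matrix $V\in\mathcal S_{++}^p$.
That is, $\bm x_i=r_iV^{1/2}\bm\theta_i$, where $\bm\theta_i$ is uniform on the unit sphere and $r_i>0$ is independent of $\bm\theta_i$.
No moments are assumed.
All limits are taken under the following condition.

\begin{con}\label{con}
For a fixed $\epsilon_0\in(0,1)$, we have $p\to\infty$ and $(1+\epsilon_0)p\le n\le p^{2-\epsilon_0}$.
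\end{con}

The letters $c$ and $C$ denote positive constants that depend only on $\epsilon_0$.
With $y=p/n$, put
\begin{gather*}
\lambda_\pm\coloneqq(1\pm\sqrt y)^2,\qquad \ell\coloneqq\log(\lambda_+/\lambda_-),\qquad \eta\coloneqq n^{-1/10}p^{-3/10},\\
\eta_\pm\coloneqq\Bigl\{\frac{15\pi}{8(1\pm\sqrt y)}\Bigr\}^{2/5}\eta,\qquad
\eta_*\coloneqq\frac57(\eta_++\eta_-)=c_*(y)\,\eta .
\end{gather*}

\subsection{Weighted covariance matrices}
Let $\mathcal C(\mathrm X)$ be the set of all positive definite matrices of the form \eqref{eq:weighted} with $\bm w\in\mathbb R^n$.
The algorithm of \cite{NGT26} computes $\Omega=(1-\alpha)\hat V^{-1}+\alpha I_p$ from the current estimate, uses the weights $w(\bm x_i^\top\Omega\bm x_i)$, and normalizes the trace to $p$.
Every positive definite output lies in $\mathcal C(\mathrm X)$, and this remains true if $w(\cdot)$, $\alpha$ or the formula for $\Omega$ is changed in any way.

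For the Tyler type function $w(s)=p/s$ used in the experiments of \cite{NGT26}, a fixed point satisfies
\begin{equation}\label{eq:ngt}
\hat V=\frac pn\sum_{i=1}^n\frac{\bm x_i\bm x_i^\top}{\bm x_i^\top\{(1-\alpha)\hat V^{-1}+\alpha I_p\}\bm x_i},\qquad \Tr[\hat V]=p .
\end{equation}
Indeed, both sides of the first equation have inner product $p$ with $\Omega$, so the normalizing factor is one.
The values $\alpha=0$ and $\alpha=1$ give the TME and the SSCM.

\subsection{Discrepancy functions and breakdown}
We use the discrepancy functions
\[
B_\infty(V,\hat V)\coloneqq\log\cond\bigl(V^{-1/2}\hat VV^{-1/2}\bigr),\qquad
B_\Fr(V,\hat V)\coloneqq\min_{t>0}\bigl\|\log\bigl(tV^{-1/2}\hat VV^{-1/2}\bigr)\bigr\|_\Fr .
\]
The second is the scale free version of a discrepancy in \cite{NGT26, TYN23}, and the first is twice its analogue in operator norm.
Neither changes when both arguments are inverted, so they also measure the error in the precision structure.

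The AdBP at $\mathrm X$ is the least ratio $m/(n+m)$ such that adding $m$ points can make the estimate fail to exist or drive an eigenvalue to $0$ or $\infty$.
It is one if there is no such $m$.

\section{Lower bounds for weighted covariance matrices}\label{sec:lower}
Our main result bounds all weighted covariance matrices simultaneously.

\begin{thm}\label{thm:lower}
Let Condition~\ref{con} hold. Then
\[
\inf_{\hat V\in\mathcal C(\mathrm X)}B_\infty(V,\hat V)\ge\ell-\{1+o_P(1)\}\,\eta_* .
\]
\end{thm}

\begin{remark}
If $n\ge p(p+1)/2$, the matrices $\bm x_i\bm x_i^\top$ almost surely span all symmetric matrices and the infimum is zero.
Hence the exponent $2$ in Condition~\ref{con} cannot be raised.
The restriction to $\mathcal C(\mathrm X)$ is also essential, since adding a large multiple of $I_p$ makes the error arbitrarily small at $V=I_p$.
\end{remark}

The bound persists when a moderate number of outliers is generated independently of the sample.

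\begin{cor}\label{cor:outliers}
Let Condition~\ref{con} hold.
Let $\mathrm Y$ be a finite set contained in a subspace that is independent of $\mathrm X$ and has dimension at most $q=o(n^{2/5}p^{1/5})$.
Then Theorem~\ref{thm:lower} holds with $\mathcal C(\mathrm X\cup\mathrm Y)$ in place of $\mathcal C(\mathrm X)$.
\end{cor}

\begin{remark}
Both outlier configurations of \cite{NGT26} have this form with $q=m+1$, provided $m=o(n^{2/5}p^{1/5})$.
This range includes $m$ of order $n/p$, at which a cluster breaks the TME.
\end{remark}

The next theorem concerns the whole spectrum.
We state it for normal samples, but the distribution of the infimum of its left-hand side is the same for all elliptical samples.

\begin{thm}\label{thm:frob}
Let Condition~\ref{con} hold, let $\mathrm X$ be a normal sample, and let $S$ be its SCM.
Then w.h.p.\ $B_\Fr(V,S)^2\ge cp^2/n$, and every $\hat V\in\mathcal C(\mathrm X)$ with nonnegative weights satisfies
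\[
B_\Fr(V,\hat V)^2\ge B_\Fr(V,S)^2-C\log p .
\]
\end{thm}

\section{An estimator that attains the bound}\label{sec:upper}
\subsection{Construction of the estimator}
For $\lambda>0$, define
\[
g^+(\lambda)\coloneqq\frac{\lambda_+}{\lambda}-1,\qquad
g^-(\lambda)\coloneqq1-\frac{\lambda_-}{\lambda},\qquad
f^\pm\coloneqq(\eta_\pm-g^\pm)_+,\qquad f\coloneqq f^+-f^- .
\]
Thus $g^\pm$ measures the distance from an edge of the Marchenko--Pastur law, and $f$ vanishes in the bulk of that law.
Draw radii $\varrho_1,\varrho_2,\ldots$ with $\varrho_i^2\sim\chi_p^2$, independently of each other and of the data.
Set $\bm z_i=\varrho_i\bm x_i/\|\bm x_i\|$, with $\bm z_i=\bm0$ if $\bm x_i=\bm0$, and compute
\begin{align}
S&\leftarrow\frac1n\sum_{i=1}^n\bm z_i\bm z_i^\top,\notag\\
v_i&\leftarrow\frac12\bigl\{\Tr[f(S)]-\bm z_i^\top S^{-1}f(S)\bm z_i\bigr\},\label{eq:v}\\
\hat V_*&\leftarrow\frac1n\sum_{i=1}^n(1+\bar v_i)\bm z_i\bm z_i^\top,\notag
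\end{align}
where $\bar v_i$ is $v_i$ clipped to $[-1/2,1/2]$.
As in \cite{NGT26}, the weights are modified through a quadratic form built from a preliminary estimate.
The estimator is orthogonally equivariant and uses only the directions of the observations.

\begin{thm}\label{thm:upper}
\leavevmode
\begin{description}
\item[(1)] Let Condition~\ref{con} hold and let $V$ be proportional to $I_p$.
Then $B_\infty(V,\hat V_*)=\ell-\{1+o_P(1)\}\eta_*$, where the probability refers to the sample and the radii.
\item[(2)] For any positive radii, the AdBP of $\hat V_*$ is one at every dataset of size $n>p$ that spans $\mathbb R^p$.
\end{description}
\end{thm}

For a general $V$, the construction applied to $V^{-1/2}\bm x_i$ gives positive oracle weights with the same error.
Together with Theorem~\ref{thm:lower}, this yields the following.

\begin{cor}
Under Condition~\ref{con}, formula \eqref{eq:main} holds for every $V$, whether the weights range over real or over positive numbers.
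\end{cor}

\begin{remark}
The constant has a heuristic explanation, which the proofs do not use.
Weights with mean one and variance $s^2$ push each end of the log spectrum outward by $\sqrt y\,s^2$.
Moving the $j$-th log eigenvalue by $f_j$ for all $j$ requires $s^2=\frac12\sum_jf_j^2$.
Flattening windows of widths $\eta_\pm$ at the two ends therefore gains $\eta_++\eta_--\sqrt y\sum_jf_j^2$.
At a square root edge the cost grows like $\eta_\pm^{7/2}$, so at the optimum it consumes $2/7$ of the widths.
\end{remark}

\subsection{Comparison with precision structure shrinkage}
The next theorem is uniform in $\alpha$, so it covers every data driven coefficient in $[0,1]$.

\begin{thm}\label{thm:ngt}
Let Condition~\ref{con} hold and let $V$ be proportional to $I_p$.
Then w.h.p., for every $\alpha\in[0,1]$, every solution $\hat V\in\mathcal S_{++}^p$ of \eqref{eq:ngt} satisfies
\[
|B_\infty(V,\hat V)-\ell|\le C\sqrt{(\log p)/p}=o(\eta_*).
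\]
\end{thm}

\section{Proofs}\label{sec:proof}
\subsection{Reduction and conventions}
The set $\mathcal C(\mathrm X)$ is linearly equivariant and does not change when individual observations are rescaled.
We may therefore take $V=I_p$ and replace $\bm x_i$ by $\bm z_i=\varrho_i\bm\theta_i\sim\mathcal N_p(\bm0,I_p)$.
Let $Z$ have rows $\bm z_i^\top$, and write
\[
S=Z^\top Z/n=R\Lambda R^\top,\qquad \Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_p),\qquad Z=\sqrt n\,O\Lambda^{1/2}R^\top .
\]
By rotation invariance, $O$ is a uniform $n\times p$ frame independent of $S$.
The matrix $M_{\bm w}\coloneqq Z^\top D_{\bm w}Z/n$ satisfies
\begin{equation}\label{eq:sandwich}
t_1I_p\preceq M_{\bm w}\preceq t_2I_p\iff t_1\Lambda^{-1}\preceq O^\top D_{\bm w}O\preceq t_2\Lambda^{-1}.
\end{equation}

We write $a\lesssim b$ if $a\le b(\log p)^C$.
The symbol $\zeta$ denotes a number or matrix, varying from place to place, whose norm is at most $p^{-c}$.
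In particular, $\zeta$ absorbs powers of $\log p$.
Put $\delta\coloneqq(n/p^2)^{2/5}$, $k\coloneqq p\delta^{3/2}$ and $L\coloneqq\log^4p$.
Then $p^{-2/5}\le\delta\le p^{-2\epsilon_0/5}$ and $k\ge p^{2/5}$.
We repeatedly use the identities
\[
\eta=\sqrt y\,\delta,\qquad k\eta=y^{-1/2},\qquad k\eta^2=\delta,\qquad yk=\delta^{-1},\qquad k/n=y\delta^{3/2},\qquad k^2/n=\delta^{1/2}.
\]

We use Bernstein's inequality, $1/4$-nets of the sphere, and the usual bounds on singular values of Gaussian matrices as in \cite{V18}.
We also use the matrix Chernoff inequality \cite[Theorem~1.1]{Tr12}.
It states that if $A$ is a sum of independent positive semidefinite $r\times r$ matrices of norm at most $b$, and $\mu_1I\preceq\E[A]\preceq\mu_2I$, then
\[
P\bigl(\lambda_r(A)\le\mu_1/2\bigr)\le re^{-\mu_1/(8b)},\qquad P\bigl(\lambda_1(A)\ge2\mu_2\bigr)\le re^{-\mu_2/(3b)}.
\]

\subsection{Auxiliary lemmas}
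Write $g_j^\pm=g^\pm(\lambda_j)$ and $f_j^\pm=f^\pm(\lambda_j)$, and put
\[
T^\pm\coloneqq\{j:g_j^\pm<L\eta\},\qquad T\coloneqq T^+\cup T^-,\qquad H\coloneqq[p]\setminus T,\qquad d\coloneqq|T| .
\]

\begin{lem}\label{lem:spec}
W.h.p.\ the following hold for both signs.
\begin{description}
\item[(1)] $c\le\lambda_j\le C$ and $c\sqrt y\le g_j^++g_j^-\le C\sqrt y$ for all $j$, and $|\min_jg_j^\pm|\le C\sqrt{y/p}=\zeta\eta$.
\item[(2)] $\#\{j:g_j^\pm<t\}\le Ck(t/\eta)^{3/2}$ for all $t\ge\eta$. The sets $T^\pm$ are disjoint, and $ck\le|T^\pm|\lesssim k$.
\item[(3)] $2\sqrt y\sum_jf_j^\pm=1+\zeta$ and $\sqrt y\sum_j(f_j^\pm)^2=(2/7+\zeta)\eta_\pm$.
\item[(4)] $\sum_{j\in H}1/g_j^\pm=(1+\zeta)n\sqrt y$ and $\sum_{j\in H}(g_j^\pm)^{-2}\le Cn\delta^{-1/2}$.
\end{description}
\end{lem}

\begin{proof}
Let $\bar\lambda_j$ be the upper $j/p$-quantile of the Marchenko--Pastur law $\mu$, whose density is $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi y\lambda)$.
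In our normalization, the rigidity theorem \cite[Theorem~2.10]{BEKYY14} states the following.
If $(1+\epsilon_0)p\le n\le p^C$, then for each $\epsilon>0$, w.h.p.,
\[
|\lambda_j-\bar\lambda_j|\le\sqrt y\,p^{\epsilon-2/3}\min\{j,p+1-j\}^{-1/3}\qquad(j\in[p]).
\]
In particular,
\begin{equation}\label{eq:rigid}
\max_j|\lambda_j-\bar\lambda_j|\le\sqrt{y/p}\le p^{-1/10}\eta .
\end{equation}
The image of $p\mu$ under $g^\pm$ has, on $[0,4\sqrt y/\lambda_\mp]$, the density
\[
\nu_\pm(t)=\frac{n\sqrt{\lambda_\pm t(4\sqrt y-\lambda_\mp t)}}{2\pi(1\pm t)^2}
=\rho_\pm\sqrt t\,\{1+O(t/\sqrt y)\},\qquad \rho_\pm\coloneqq\frac{ny^{1/4}(1\pm\sqrt y)}{\pi}.
\]
The definition of $\eta_\pm$ gives $\sqrt y\rho_\pm\eta_\pm^{5/2}=15/8$, so $\rho_\pm\eta^{3/2}$ is of order $k$.
The sum of a nonnegative monotone function over the quantiles differs from its integral against $p\mu$ by at most its maximum.
Applied to indicators, this gives (1) and (2), in view of \eqref{eq:rigid} and $g_j^++g_j^-=4\sqrt y/\lambda_j$.
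Part (3) follows in the same way from
\[
\int_0^a(a-t)\sqrt t\,dt=\frac4{15}a^{5/2},\qquad\int_0^a(a-t)^2\sqrt t\,dt=\frac{16}{105}a^{7/2}.
\]
For (4), use $\max\{t,L\eta\}^{-1}$ and its square.
The errors \eqref{eq:rigid} change these functions by a factor $1+\zeta$.
We have
\[
\int\frac{\nu_\pm(t)}{t}\,dt=\frac n{2\pi}\int_{\lambda_-}^{\lambda_+}\Bigl|\frac{\lambda-\lambda_\mp}{\lambda-\lambda_\pm}\Bigr|^{1/2}d\lambda=n\sqrt y .
\]
Truncation, discretization and removal of $T$ each contribute $\lesssim k/\eta=n\sqrt y\,\delta^{1/2}$.
The sum of squares is at most $Ck/\eta^2=Cn\delta^{-1/2}$.
\end{proof}

\begin{lem}\label{lem:haar}
Let $U$ be a uniform $n'\times r$ frame, $A$ a fixed symmetric matrix, and $t\ge r$.
With probability at least $1-2e^{-t}$,
\[
\bigl\|n'U^\top AU-\Tr[A]I_r\bigr\|\le C\bigl(\|A\|_\Fr\sqrt t+\|A\|t\bigr).
\]
\end{lem}

\begin{proof}
We may assume $\Tr[A]=0$.
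For a standard normal vector $\bm\gamma$ with direction $\bm\theta$, we have $n'\bm\theta^\top A\bm\theta=\E[\bm\gamma^\top A\bm\gamma\mid\bm\theta]$.
By Jensen's inequality, its moment generating function is at most that of $\bm\gamma^\top A\bm\gamma$, so it obeys the same Bernstein bound.
A union bound over a net of $9^r$ unit vectors completes the proof.
\end{proof}

\begin{lem}\label{lem:thin}
Let $U$ be a uniform $n\times r$ frame with $ck\le r\lesssim k$, and let $\bm u_i^\top$ be the rows of $\sqrt n\,U$.
For a fixed symmetric matrix $F$, put $s^2=\|F\|_\Fr^2/2$ and $v_i=(\Tr[F]-\bm u_i^\top F\bm u_i)/2$.
Then $\bm v$ is centered, and w.h.p.\ the following hold.
\begin{description}
\item[(1)] $r/2\le\|\bm u_i\|^2\le2r$ for all $i$, and $\|\bm v\|_\infty\le Cs\log p$.
\item[(2)] $\|U^\top D_{\bm e}U\|_\Fr\le C|\bm e|_n$ for all centered $\bm e$. Hence $\|U^\top D_{\bm e}U\|\le C|\bm e|_n$ for all $\bm e$.
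\item[(3)] $\|U^\top D_{\bm v}U+F\|\lesssim s\sqrt{k/n}$ and $\|U^\top D_{\bm v}^2U-s^2I_r-2F^2\|\lesssim s^2\sqrt{k/n}$.
\end{description}
\end{lem}

\begin{proof}
The vector $\bm v$ is centered because $U^\top U=I_r$.
A row of $U$ consists of $r$ coordinates of a uniform unit vector, so (1) follows from Lemma~\ref{lem:haar} with $t=2\log n$.

Write $\bm u_i=J\bm\gamma_i$, where the $\bm\gamma_i$ are i.i.d.\ $\mathcal N_r(\bm0,I_r)$ and $J=(n^{-1}\sum_i\bm\gamma_i\bm\gamma_i^\top)^{-1/2}$.
W.h.p.\ $\|J-I_r\|\le C\sqrt{r/n}$ and $\max_i\|\bm\gamma_i\|^2\le2r$.
Put $\xi_i=\bm\gamma_i\bm\gamma_i^\top-I_r$.
On symmetric matrices, $\E[\xi_i\otimes\xi_i]$ is twice the identity, and $\|\xi_i\|_\Fr^2\le5r^2$ when $\|\bm\gamma_i\|^2\le2r$.
Since $r^2/n=\zeta$, the Chernoff inequality for the truncated summands gives $\|\sum_i\xi_i\otimes\xi_i\|\le4n$ w.h.p.
Equivalently, for all $\bm e$ and all symmetric $K$,
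\begin{equation}\label{eq:xi}
\Bigl\|\frac1n\sum_ie_i\xi_i\Bigr\|_\Fr\le2|\bm e|_n,\qquad \frac1n\sum_i\langle K,\xi_i\rangle^2\le4\|K\|_\Fr^2 .
\end{equation}
For centered $\bm e$ we have $U^\top D_{\bm e}U=J(n^{-1}\sum_ie_i\xi_i)J$, which proves (2).

For (3), let $\tilde v_i=-\langle F,\xi_i\rangle/2$.
These variables are independent, with mean zero and variance $s^2$.
Up to a constant that does not depend on $i$, the difference $v_i-\tilde v_i$ equals $-\langle JFJ-F,\xi_i\rangle/2$.
Its average over $i$ is $-n^{-1}\sum_i\tilde v_i$.
Thus \eqref{eq:xi} and Chebyshev's inequality give $|\bm v-\tilde{\bm v}|_n\lesssim s\sqrt{k/n}$.
Since $\|\bm v\|_\infty+\|\tilde{\bm v}\|_\infty\lesssim s$, part (2) allows us to replace $\bm v$ by $\tilde{\bm v}$ in both assertions.
Gaussian integration by parts gives
\[
\E[\tilde v_i\bm\gamma_i\bm\gamma_i^\top]=-F,\qquad \E[\tilde v_i^2\bm\gamma_i\bm\gamma_i^\top]=s^2I_r+2F^2 .
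\]
Set $\tilde v_i$ to zero when $|\tilde v_i|>s\log^2p$.
This event has probability at most $2e^{-c\log^2p}$, so its effect on the sample and on the two expectations is negligible.
By Bernstein's inequality and a net, the two sample means deviate from their expectations by $\lesssim s\sqrt{k/n}$ and $\lesssim s^2\sqrt{k/n}$, respectively.
Conjugation by $J$ adds errors of the same orders.
\end{proof}

Until the end of Subsection~\ref{ssec:upper}, we condition on a value of $S$ for which the conclusions of Lemma~\ref{lem:spec} hold.
Let $U$ and $Q$ consist of the columns of $O$ indexed by $T$ and $H$.
Given $U$, the matrix $Q$ is a uniform frame in $\col(U)^\perp$.

\begin{lem}\label{lem:gram}
W.h.p.\ $\|Q^\top D_{\bm e}U\|_\Fr^2\ge c\,yd\,|\bm e|_n^2$ for all centered $\bm e$.
\end{lem}

\begin{proof}
Let $P^\perp=I_n-UU^\top$, and write $Q=P^\perp\Gamma(\Gamma^\top P^\perp\Gamma)^{-1/2}$.
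Here $\Gamma$ is an $n\times(p-d)$ standard normal matrix independent of $U$, with columns $\bm\gamma_l$.
W.h.p.\ $\|\Gamma\|\le3\sqrt n$ and $\|\Gamma^\top U\|\le3\sqrt p$.
By Lemma~\ref{lem:thin}-(2),
\[
3\sqrt n\,\|Q^\top D_{\bm e}U\|_\Fr\ge\|\Gamma^\top P^\perp D_{\bm e}U\|_\Fr\ge\|\Gamma^\top D_{\bm e}U\|_\Fr-C\sqrt p\,|\bm e|_n .
\]
Moreover, $\|\Gamma^\top D_{\bm e}U\|_\Fr^2\ge\bm e^\top A\bm e$, where
\[
A=\sum_lD_{\bm\gamma_l}UU^\top D_{\bm\gamma_l}\,1\{\|\bm\gamma_l\|_\infty\le\log p\}.
\]
Given $U$, the summands are independent and have norm at most $\log^2p$.
Their expectations are diagonal by sign symmetry, with entries at least $d/(4n)$ by Lemma~\ref{lem:thin}-(1).
Hence $\E[A\mid U]\succeq(yd/8)I_n$.
Since $yd\ge c/\delta$, the Chernoff inequality gives $A\succeq(yd/16)I_n$ w.h.p.
Thus $\|\Gamma^\top D_{\bm e}U\|_\Fr\ge\sqrt{pd}\,|\bm e|_n/4$, and the assertion follows because $d\to\infty$.
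\end{proof}

Put $G^\pm=\mathrm{diag}(g_j^\pm)_{j\in[p]}$, so that $\lambda_\pm\Lambda^{-1}=I_p\pm G^\pm$.
Put $F^\pm=\mathrm{diag}(f_j^\pm)_{j\in T}$ and $F=F^+-F^-$, and define $s$ and $\bm v$ from $U$ and $F$ as in Lemma~\ref{lem:thin}.
Since $f_j^\pm=0$ for $j\notin T^\pm$, this $\bm v$ is exactly the vector \eqref{eq:v}.
By Lemma~\ref{lem:spec}-(3), $s^2$ is of order $\delta$, and
\begin{equation}\label{eq:sigma}
\sigma\coloneqq\sqrt y\,s^2=(1/7+\zeta)(\eta_++\eta_-).
\end{equation}
Finally, let
\[
W\coloneqq(I_n-UU^\top)D_{\bm v}U,\qquad \Psi_\pm\coloneqq Q(G^\pm_{HH})^{-1}Q^\top .
\]

\begin{lem}\label{lem:psi}
Fix a sign and write $\Psi=\Psi_\pm$.
On an enlarged probability space there is a matrix $U'$ such that $[U,U']$ is a uniform $n\times2d$ frame and w.h.p.\ the following hold.
\begin{description}
\item[(1)] $U^\top D_{\bm v}U=-F+\zeta\eta$ and $W^\top W=s^2(I_d+\zeta)$.
\item[(2)] $W^\top\Psi W=\sigma(I_d+\zeta)$ and $\|\Psi W\|=\zeta$.
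\item[(3)] $\Psi W=[U,U']E_0+\sqrt y\,D_{\bm v}U(I_d+E_1)$ for matrices with $\|E_0\|+\|E_1\|=\zeta$.
\end{description}
\end{lem}

\begin{proof}
(1) We have $s\sqrt{k/n}\le C\eta\delta^{1/4}$, $\|F\|^2\le C\delta/k$ and $W^\top W=U^\top D_{\bm v}^2U-(U^\top D_{\bm v}U)^2$.
The assertion follows from Lemma~\ref{lem:thin}-(3).

(2) Condition on a value of $U$ for which (1) holds, and put $\hat W=W(W^\top W)^{-1/2}$.
On $\col(U)^\perp$, the operator $\Psi$ is a uniformly rotated copy of a fixed operator, with
\[
\Tr[\Psi]=(1+\zeta)n\sqrt y,\qquad \|\Psi\|_\Fr^2\le Cn\delta^{-1/2},\qquad \|\Psi\|\le1/\eta .
\]
Lemma~\ref{lem:haar} with $t=d$, applied to $\Psi$ and to $\Psi^2$, gives
\begin{gather*}
\Bigl\|\hat W^\top\Psi\hat W-\frac{\Tr[\Psi]}{n-d}I_d\Bigr\|\lesssim\delta^{-1/4}\sqrt{\frac kn}+\frac k{n\eta}=2\sqrt y\,\delta^{1/2},\\
\|\hat W^\top\Psi^2\hat W\|\lesssim\delta^{-1/2}+\frac k{n\eta^2}=2\delta^{-1/2}.
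\end{gather*}
With (1), these yield $W^\top\Psi W=\sigma(I_d+\zeta)$ and $\|\Psi W\|^2\lesssim\delta^{1/2}$.

(3) Keep $U$ fixed, and let $\Pi=\hat W\hat W^\top$.
The law of $(I_n-\Pi)\Psi W$ is invariant under the orthogonal group of $\col([U,W])^\perp$.
Its column space, enlarged at random to dimension $d$ if necessary, is therefore a uniform $d$-dimensional subspace of $\col([U,W])^\perp$.
For a uniform $n\times d$ frame $U'$ in $\col(U)^\perp$, the space $\col((I_n-\Pi)U')$ has the same law.
Couple $U'$ so that the two spaces coincide.
For values of $U$ that violate (1), take any uniform $U'$ in $\col(U)^\perp$.

By Lemma~\ref{lem:haar} with $A=\Pi$, we have $\|\hat W^\top U'\|\lesssim\sqrt{k/n}$.
Hence $(I_n-\Pi)\Psi W=(I_n-\Pi)U'K$ with $\|K\|\le2\|\Psi W\|=\zeta$.
It follows that
\[
\Psi W=U'K+W\bigl\{(W^\top W)^{-1}W^\top\Psi W-(W^\top W)^{-1/2}\hat W^\top U'K\bigr\}.
\]
The first term in braces is $\sqrt y(I_d+\zeta)$, and the second has norm $\lesssim\sqrt{k/(n\delta)}=\sqrt y\,\delta^{1/4}$.
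Substituting $W=D_{\bm v}U-U(U^\top D_{\bm v}U)$ proves (3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We first show that competitive weights are nearly constant.
We then test them against two matrices built from $\bm v$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work on the events of Lemmas~\ref{lem:thin}--\ref{lem:psi}.
Lemma~\ref{lem:thin} is applied to $U$ with each of $F$, $F^+$ and $F^-$, and to the two frames $[U,U']$.
None of these events depends on $\bm w$.

It suffices to consider $M_{\bm w}\in\mathcal S_{++}^p$ with $\cond(M_{\bm w})\le\lambda_+/\lambda_-$.
Rescale $\bm w$ so that $\lambda_1(M_{\bm w})=\lambda_+$ and $\lambda_p(M_{\bm w})=(1+\beta)\lambda_-$ with $\beta\ge0$.
Write $w_i=1+a+e_i$ with $\bm e$ centered, and put $N=O^\top D_{\bm e}O$.
By \eqref{eq:sandwich},
\[
\Delta^+\coloneqq G^+-aI_p-N\succeq0,\qquad
\Delta^-\coloneqq G^-+aI_p+N-\beta(I_p-G^-)\succeq0 .
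\]

\textit{Step 1: a preliminary bound.}
Since $\Delta^++\Delta^-\preceq C\sqrt y\,I_p$, we have $(\Delta^\pm)^2\preceq C\sqrt y\,\Delta^\pm$.
Let $b_\pm\ge0$ be the average of $\Delta^\pm_{jj}$ over $j\in T^\pm$.
By Lemma~\ref{lem:thin}-(2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:b}
b_+\le L\eta-a+C|\bm e|_n/\sqrt k,\qquad b_-\le L\eta+a-\beta/2+C|\bm e|_n/\sqrt k .
\end{equation}
The off-diagonal entries of $\Delta^\pm$ are those of $\mp N$.
Hence Lemma~\ref{lem:gram} gives
\[
c\,yd\,|\bm e|_n^2\le\|N_{HT}\|_\Fr^2\le\sum_\pm\sum_{j\in T^\pm}\bigl((\Delta^\pm)^2\bigr)_{jj}\le C\sqrt y\,d\,(b_++b_-).
\]
With \eqref{eq:b}, this yields $|\bm e|_n^2\le C(L\delta+\sqrt\delta\,|\bm e|_n)$.
Using $b_\pm\ge0$ in \eqref{eq:b} again, we obtain
\begin{equation}\label{eq:apriori}
|\bm e|_n\lesssim\sqrt\delta,\qquad |a|\lesssim\eta,\qquad \beta\lesssim\eta .
\end{equation}

\textit{Step 2: the test matrices.}
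Let $\Theta_\pm$ be the $p\times d$ matrix whose rows in $T$ form $I_d$ and whose rows in $H$ form $\pm(G^\pm_{HH})^{-1}Q^\top W$.
Put $A_\pm=\Theta_\pm F^\pm\Theta_\pm^\top\succeq0$.
Then
\[
O\Theta_\pm=U\pm\Psi_\pm W,\quad \Theta_\pm^\top\Theta_\pm=I_d+W^\top\Psi_\pm^2W,\quad \Theta_\pm^\top G^\pm\Theta_\pm=G^\pm_{TT}+W^\top\Psi_\pm W .
\]
Note that $f_j^\pm g_j^\pm=f_j^\pm(\eta_\pm-f_j^\pm)$.
Lemmas~\ref{lem:spec}-(3) and \ref{lem:psi}-(2) therefore give
\begin{equation}\label{eq:AG}
\Tr[A_\pm]=\frac{1+\zeta}{2\sqrt y},\qquad
\langle A_\pm,G^\pm\rangle=\frac{\eta_\pm+\sigma}{2\sqrt y}-\|F^\pm\|_\Fr^2+\zeta\delta .
\end{equation}

\textit{Step 3: the unknown weights cancel.}
By Lemma~\ref{lem:psi}-(3), $O\Theta_\pm=\tilde U\pm\sqrt y\,D_{\bm v}\hat U$, where $\tilde U=U\pm[U,U']E_0$ and $\hat U=U(I_d+E_1)$.
Let $\tilde{\bm u}_i^\top$ and $\hat{\bm u}_i^\top$ be the rows of $\sqrt n\,\tilde U$ and $\sqrt n\,\hat U$.
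Then
\begin{equation}\label{eq:AN}
\langle A_\pm,N\rangle=\langle F^\pm,\tilde U^\top D_{\bm e}\tilde U\rangle
\pm\frac{2\sqrt y}n\sum_ie_iv_i\,\tilde{\bm u}_i^\top F^\pm\hat{\bm u}_i
+\frac yn\sum_ie_iv_i^2\,\hat{\bm u}_i^\top F^\pm\hat{\bm u}_i .
\end{equation}
Lemma~\ref{lem:thin}-(2) for $[U,U']$ gives $\|\tilde U^\top D_{\bm e}\tilde U-U^\top D_{\bm e}U\|_\Fr\le\zeta|\bm e|_n$.
By \eqref{eq:apriori} and $\|F^\pm\|_\Fr\le C\sqrt\delta$, the first term of \eqref{eq:AN} is $\langle F^\pm,U^\top D_{\bm e}U\rangle+\zeta\delta$.

By Lemma~\ref{lem:thin}-(1), the vectors $\tilde{\bm u}_i$ and $\hat{\bm u}_i$ are within $\zeta\sqrt d$ of $\bm u_i$, and $|\bm u_i^\top F^\pm\bm u_i-\Tr[F^\pm]|\lesssim\sqrt\delta$.
Since $d\|F^\pm\|\lesssim y^{-1/2}$, both $\tilde{\bm u}_i^\top F^\pm\hat{\bm u}_i$ and $\hat{\bm u}_i^\top F^\pm\hat{\bm u}_i$ equal $(1+\zeta)/(2\sqrt y)$, uniformly in $i$.
As $\|\bm v\|_\infty\lesssim\sqrt\delta$, the second term of \eqref{eq:AN} is $\pm\langle\bm e,\bm v\rangle_n+\zeta\delta$, and the third has absolute value $\lesssim\delta^{3/2}$.

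Since $\bm e$ is centered and $\bm u_i^\top F\bm u_i=\Tr[F]-2v_i$, we have $\langle F,U^\top D_{\bm e}U\rangle=-2\langle\bm e,\bm v\rangle_n$.
Consequently,
\begin{equation}\label{eq:cancel}
\langle A_+-A_-,N\rangle=\langle F,U^\top D_{\bm e}U\rangle+2\langle\bm e,\bm v\rangle_n+\zeta\delta=\zeta\delta .
\end{equation}

\textit{Step 4: conclusion.}
Combining \eqref{eq:apriori}, \eqref{eq:AG} and \eqref{eq:cancel}, we get
\[
0\le\langle A_+,\Delta^+\rangle+\langle A_-,\Delta^-\rangle
=\frac{\eta_++\eta_-+2\sigma-\beta}{2\sqrt y}-2s^2+\zeta\delta .
\]
By \eqref{eq:sigma}, it follows that $\beta\le\eta_++\eta_--2\sigma+\zeta\eta=(1+\zeta)\eta_*$.
Since $\log\cond(M_{\bm w})=\ell-\log(1+\beta)\ge\ell-\beta$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{ssec:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(1) W.h.p.\ $\|\bm v\|_\infty\le C\sqrt\delta\log p=o(1)$, so no clipping occurs.
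Fix $\epsilon\in(0,1)$, and put $N=O^\top D_{\bm v}O$ and $\beta_\pm=\eta_\pm-\sigma-\epsilon\eta$.
We claim that w.h.p., for both signs,
\begin{equation}\label{eq:claim}
\Delta\coloneqq G^\pm-\beta_\pm(I_p\pm G^\pm)\mp N\succeq0 .
\end{equation}
By \eqref{eq:sandwich}, this means that $(1+\beta_-)\lambda_-I_p\preceq\hat V_*\preceq(1-\beta_+)\lambda_+I_p$.
By \eqref{eq:sigma}, we then have $\log\cond(\hat V_*)\le\ell-\eta_*+2\epsilon\eta+o(\eta)$.
Since $\epsilon$ is arbitrary, the claim and Theorem~\ref{thm:lower} imply (1).

Fix a sign and write $G=G^\pm$ and $g_j=g_j^\pm$.
Divide $H$ into the shells
\[
H_l=\{j\in H:2^lL\eta\le g_j<2^{l+1}L\eta\},\qquad l\ge0 .
\]
Only shells with $2^lL\delta\le C$ are nonempty.
By Lemma~\ref{lem:spec}-(2), both $d$ and $|H_0\cup\cdots\cup H_l|$ are at most $t_l\coloneqq Ck(2^lL)^{3/2}$, and $t_l\le Cn$ for these shells.

Given $U$, let $A$ be the compression of $D_{\bm v}$ to $\col(U)^\perp$.
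Then $\|A\|\le\|\bm v\|_\infty$ and $\|A\|_\Fr\le\sqrt n\|\bm v\|_\infty$.
Since $\bm v$ is centered, also $|\Tr[A]|\le d\|\bm v\|_\infty$.
By Lemma~\ref{lem:haar} with $t=t_l$, w.h.p.\ for all $i\le l$,
\[
\|N_{H_iH_l}\|\le C\|\bm v\|_\infty\sqrt{t_l/n}\le C\eta\,\delta^{1/4}(2^lL)^{3/4}\log p .
\]
Summing over the blocks, we obtain
\[
\bigl\|G_{HH}^{-1/2}N_{HH}G_{HH}^{-1/2}\bigr\|
\le C\log p\sum_i(2^iL)^{-1/2}\sum_l(2^lL\delta)^{1/4}\le\frac{C\log p}{\sqrt L}=o(1).
\]
As $|\beta_\pm|\le C\eta$ and $G_{HH}\succeq L\eta I$, it follows that $\Delta_{HH}\succeq\{1-o(1)\}G_{HH}$.
Since $N_{HT}=Q^\top W$, Lemma~\ref{lem:psi}-(2) yields
\[
\Delta_{TH}\Delta_{HH}^{-1}\Delta_{HT}\preceq\{1+o(1)\}W^\top\Psi_\pm W\preceq\{\sigma+o(\eta)\}I_d .
\]

By Lemma~\ref{lem:psi}-(1), $\Delta_{TT}$ is within $o(\eta)$ of the diagonal matrix $G_{TT}-\beta_\pm(I_d\pm G_{TT})\pm F$.
For $j\in T^\pm$, the entry of this matrix is
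\[
g_j+f_j^\pm-\beta_\pm+o(\eta)\ge\eta_\pm-\beta_\pm-o(\eta)=\sigma+\epsilon\eta-o(\eta).
\]
For $j\in T^\mp$, the entry is at least $c\sqrt y$, which is larger.
Hence the Schur complement of $\Delta_{HH}$ is positive definite, and \eqref{eq:claim} follows.

(2) Add any $m$ points to $\mathrm X$.
The matrix $S$ of the enlarged dataset satisfies
\[
\frac{\min_{i\le n+m}\varrho_i^2}{n+m}\sum_{\bm x\in\mathrm X\setminus\{\bm0\}}\frac{\bm x\bm x^\top}{\|\bm x\|^2}\preceq S\preceq\max_{i\le n+m}\varrho_i^2\,I_p .
\]
Both bounds are positive definite and do not depend on the added points.
Thus $\hat V_*$ is defined, and clipping ensures $S/2\preceq\hat V_*\preceq3S/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:outliers}}
\begin{proof}[Proof of Corollary~\ref{cor:outliers}]
Reduce to $V=I_p$, condition on the subspace, and enlarge it to dimension $q$.
Compressing $\hat V$ to its orthogonal complement removes $\mathrm Y$ and does not increase the condition number.
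The result is a weighted covariance matrix of $n$ standard normal vectors in dimension $p-q$.
Theorem~\ref{thm:lower} applies to it, with $\epsilon_0/2$ in place of $\epsilon_0$.
Replacing $p$ by $p-q$ changes $\eta_*$ by a factor $1+o(1)$, and changes $\ell$ by $O(\sqrt y\,q/p)$.
The latter is $o(\eta)$ because $q=o(p\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frob}}
\begin{proof}[Proof of Theorem~\ref{thm:frob}]
Take $V=I_p$ and $\bm z_i=\bm x_i$.
The uniform frame $\tilde O=OR^\top$ is independent of $S$, and $M_{\bm w}=S^{1/2}\Phi_{\bm w}S^{1/2}$ with $\Phi_{\bm w}=\tilde O^\top D_{\bm w}\tilde O$.
Let $K_S$ and $K_{\bm w}$ be the traceless parts of $\log S$ and $\log\Phi_{\bm w}$.
Then $B_\Fr(I_p,S)=\|K_S\|_\Fr$.
The support and the interquartile range of $\mu$ both have length of order $\sqrt y$.
Hence \eqref{eq:rigid} gives $\|K_S\|\le C\sqrt y$ and $\|K_S\|_\Fr^2\ge cpy$, which is the first assertion.

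For positive definite matrices, $\|\log(A^{-1/2}A'A^{-1/2})\|_\Fr\ge\|\log A'-\log A\|_\Fr$ by \cite[Theorem~6.1.4]{B07}.
With $A=S^{-1}$, this gives
\[
B_\Fr(I_p,M_{\bm w})\ge\|K_{\bm w}+K_S\|_\Fr .
\]
If $\cond(\Phi_{\bm w})\ge e^p$, then $\|K_{\bm w}\|_\Fr\ge p/2\ge2\|K_S\|_\Fr$, and the desired bound holds.

Otherwise, normalize so that $\max_iw_i=1$.
W.h.p.\ all rows of $\tilde O$ have squared norm at least $1/n$, so $\lambda_1(\Phi_{\bm w})\ge1/n$ and $\lambda_p(\Phi_{\bm w})\ge e^{-p}/n$.
Let $w_i'$ be $\max\{w_i,e^{-2p}\}$ rounded up to an integer power of $e^{1/p^2}$.
Then $\Phi_{\bm w}\preceq\Phi_{\bm w'}\preceq e^{2/p^2}\Phi_{\bm w}$.
Operator monotonicity of the logarithm gives $\|K_{\bm w}-K_{\bm w'}\|_\Fr\le2p^{-3/2}$.
The vector $\bm w'$ takes at most $(2p^3+1)^n$ values.

Given $\tilde O$ and $\Lambda$, the matrix $K_S$ is a fixed traceless matrix conjugated by a Haar element of $\mathrm{SO}(p)$.
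As a function of that element, $\langle K_{\bm w'},K_S\rangle$ has mean zero and Lipschitz constant at most $C\sqrt y\,\|K_{\bm w'}\|_\Fr$ in Frobenius norm.
A $1$-Lipschitz function on $\mathrm{SO}(p)$ deviates from its mean by $t$ with probability at most $2e^{-cpt^2}$ \cite[Theorem~5.17]{Me19}.
Therefore $|\langle K_{\bm w'},K_S\rangle|\le t\|K_{\bm w'}\|_\Fr$ except with probability $2e^{-cnt^2}$.
For $t=C\sqrt{\log p}$, this holds w.h.p.\ for all $\bm w'$, and then
\[
\|K_{\bm w'}+K_S\|_\Fr^2\ge\|K_S\|_\Fr^2-t^2 .
\]
Since $\|K_S\|_\Fr\le C\sqrt p$, passing from $\bm w'$ to $\bm w$ costs $O(1/p)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ngt}}
We show that the weights are nearly constant.
For $\alpha=0$ and $n$ proportional to $p$, this is known from \cite{RKN23, ZCS16}.
A maximum principle treats all $\alpha$ together.

\begin{proof}[Proof of Theorem~\ref{thm:ngt}]
Let $\bm o_i^\top$ be the rows of $O$.
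Put $h_i=\|\bm o_i\|^2$ and $\pi_{ij}=(\bm o_i^\top\bm o_j)^2/h_i$, so that $\sum_j\pi_{ij}=1$.
With $\tau=C\sqrt{(\log p)/p}$, w.h.p.\ all the ratios $h_i/y$ and $\|\bm z_i\|^2/p$ lie in $[1-\tau,1+\tau]$.
The vector $(\bm o_i^\top\bm o_j)_{j\ne i}$ has squared length $h_i(1-h_i)$ and a uniform direction.
Representing this direction by a normalized Gaussian vector shows that, with probability $1-Ce^{-cn}$, we have $\pi_{ij}\ge c/n$ for at least $3n/4$ indices $j$.
W.h.p.\ this holds for every $i$.
The rest of the proof is deterministic.

A solution of \eqref{eq:ngt} is $M_{\bm w}$ with $w_i=p/(\bm z_i^\top\Omega\bm z_i)>0$.
Put $\Phi=O^\top D_{\bm w}O$ and $\tilde h_i=w_i\bm o_i^\top\Phi^{-1}\bm o_i$.
The definition of $w_i$ becomes
\begin{equation}\label{eq:lev}
(1-\alpha)\tilde h_i/y+\alpha w_i\|\bm z_i\|^2/p=1 .
\end{equation}
The Cauchy--Schwarz inequality and $\Phi^{-1}\preceq O^\top D_{\bm w}^{-1}O$ give
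\begin{equation}\label{eq:max}
\Bigl(\sum_j\pi_{ij}\frac{w_j}{w_i}\Bigr)^{-1}\le\frac{\tilde h_i}{h_i}\le\sum_j\pi_{ij}\frac{w_i}{w_j}.
\end{equation}
Let $w_a$ be the largest weight and $w_b$ the smallest.

Suppose that $\alpha\ge1/2$.
By \eqref{eq:max}, $\tilde h_a\ge h_a$ and $\tilde h_b\le h_b$.
Then \eqref{eq:lev} gives $w_a\le1+C\tau$ and $w_b\ge1-C\tau$.

Suppose that $\alpha<1/2$.
The condition $\Tr[M_{\bm w}]=p$ gives $w_a\ge1-C\tau$ and $w_b\le1+C\tau$.
Hence $\tilde h_a/h_a\le1+C\tau$ and $\tilde h_b/h_b\ge1-C\tau$ by \eqref{eq:lev}.
By \eqref{eq:max},
\[
\sum_j\pi_{aj}(1-w_j/w_a)+\sum_j\pi_{bj}(1-w_b/w_j)\le C\tau .
\]
All terms are nonnegative, and at least $n/2$ indices satisfy $\min\{\pi_{aj},\pi_{bj}\}\ge c/n$.
For one of them, both $w_j/w_a$ and $w_b/w_j$ are at least $1-C\tau$.

In both cases $w_a/w_b\le1+C\tau$.
Now $w_bS\preceq M_{\bm w}\preceq w_aS$, and $|\log\cond(S)-\ell|\le Cp^{-1/2}$ by Lemma~\ref{lem:spec}-(1).
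This proves the inequality.
Finally, $\eta\ge p^{-1/2+\epsilon_0/10}$ shows that $\tau=o(\eta_*)$.
\end{proof}

\section{Concluding remarks}\label{sec:end}
Shrinkage inside the weights can raise the breakdown point substantially, as shown in \cite{NGT26, TYN23}.
Under Condition~\ref{con}, it cannot improve on the accuracy of the TME to first order in $B_\infty$, nor, with nonnegative weights, on that of the normal SCM in $B_\Fr$.
The largest possible gain in $B_\infty$ is asymptotically $\eta_*$.
At the shrinkage target it is attained with AdBP one, by weights that act on about $n^{3/5}p^{-1/5}$ extreme eigenvalues.
A first order gain requires an estimate that is not a weighted covariance matrix.

The estimator $\hat V_*$ serves to show that the lower bound is sharp, and we make no claim about its accuracy away from the target or under contamination.
We have not determined how much of the gain one estimator can achieve for all $V$ simultaneously.
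The boundary regimes $n/p\to1$ and $n\asymp p^2$ are also not covered, nor are losses that lack linear invariance.

\end{document}
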